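# A Short Proof of the Local Quadratic Convergence of the Primal-Dual Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of R. A. Polyak's theorem on the Primal-Dual Augmented Lagrangian (PDAL) method for equality constrained optimization. Assume that the constraint gradients at the solution are linearly independent, that the second-order sufficient condition holds, and that the Hessians are locally Lipschitz. Then, from any starting point close enough to the primal-dual solution, the method converges quadratically and its penalty parameter increases at every step. Both conclusions come from one Lipschitz estimate, applied to two pairs of points. The proof needs no convergence theorem for Newton's method, no perturbation formula for inverse matrices, and no error bound for the merit function.

**Keywords:** Augmented Lagrangian; Primal-dual system; Merit function; Chord method; Quadratic convergence

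**Mathematics Subject Classifications:** 90C30; 65K05; 49M15

## 1 Introduction

The multipliers method of Hestenes [7] and Powell [12] requires an unconstrained minimization of the Augmented Lagrangian (AL) at every step. The PDAL method replaces this minimization by one linear system, which goes back to Bertsekas [2, p. 240]. Polyak [11] chose the penalty parameter in this system to be the reciprocal of a merit function, namely the norm of the residual of the Lagrange equations. Under the standard second-order optimality conditions and a Lipschitz condition on the Hessians, he proved that the iterates converge locally with quadratic rate and that the penalty parameter increases [11, Theorem 4.4].

His proof compares the PDAL step with the Newton step for the Lagrange equations. It relies on the convergence theorem for Newton's method, on an estimate for the difference of two inverse matrices, and on a two-sided bound for the merit function in terms of the distance to the solution.

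Up to the choice of norm and the sign of the multipliers, the PDAL method is the stabilized SQP method for equality constraints. The latter was studied by Wright [13], Hager [6], Fernández and Solodov [4], and Izmailov and Solodov [8]; see [14] for a recent account. That theory also covers dependent constraint gradients and is correspondingly more involved. A related globally convergent algorithm is analysed by Armand and Omheni [1].

The shortest earlier route to the theorem that we know is through the classical theory of Newton's method with an inexact Jacobian (see [10, Section 10.2] and [9, Section 5.4]). It consists of two separate arguments. Banach's perturbation lemma and a Taylor estimate give the quadratic rate. A two-sided comparison of the residual with the error [9, Section 4.3] then transfers the decrease of the error to the merit function, which is needed to show that the penalty parameter increases.

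In this paper one estimate does the work of both arguments. Let $F$ be the residual of the Lagrange equations and let $M$ be the PDAL matrix at the current point $y$. We freeze $M$ and consider the map $R(u)=Mu-F(u)$. If $\hat y$ is the next point and $y^*$ is the solution, then

$$
M(\hat y-y^*)=R(y)-R(y^*),\qquad F(\hat y)=R(y)-R(\hat y).
$$

On the ball centred at $y^*$ with radius $r=\|y-y^*\|$, the map $R$ has Lipschitz constant $O(r)$. Hence the step contracts the error and the merit function by the same factor $\rho r$, and these two quantities never have to be compared. The invertibility of $M$ follows from the same estimate by the triangle inequality.

The tools are classical. Subtracting a fixed linear map to obtain a small Lipschitz constant is the device behind the chord method and the inverse function theorem (see [5, 10]). Estimating the new residual directly is familiar from the residual-based theory of Newton's method [3]. Our contribution is the economy obtained by drawing the whole theorem from a single such estimate.

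Section 2 lists the assumptions and fixes two constants. Section 3 recalls where the primal-dual system comes from. Section 4 contains the method, the theorem and its proof. Section 5 comments on the scope of the argument.

## 2 Statement of the problem and basic assumptions

Let $f,c_1,\dots,c_q:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. Put $c=(c_1,\dots,c_q)^T$ and write $\nabla c(x)$ for its $q\times n$ Jacobian. The problem and its Lagrangian are

$$
\min\{f(x)\mid c(x)=0\},\qquad L(x,\lambda)=f(x)-\lambda^Tc(x).
$$

For $y=(x,\lambda)$ set

$$
F(y)=\begin{pmatrix}\nabla_xL(x,\lambda)\\ c(x)\end{pmatrix},
\qquad\text{so that}\qquad
F'(y)=\begin{pmatrix}\nabla^2_{xx}L(x,\lambda)&-\nabla c(x)^T\\ \nabla c(x)&0\end{pmatrix}.
$$

We use the maximum norm for vectors and the induced norm for matrices, and we write $\Omega_r=\{y:\|y-y^*\|\le r\}$. Here $y^*=(x^*,\lambda^*)$ is a primal-dual solution, so $F(y^*)=0$.

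The assumptions are those of [11]. The first two are the standard second-order optimality conditions:

$$
\operatorname{rank}\nabla c(x^*)=q<n, \tag{1}
$$

$$
\xi^T\nabla^2_{xx}L(y^*)\,\xi>0\quad\text{for all }\xi\ne0\text{ with }\nabla c(x^*)\xi=0. \tag{2}
$$

The third is that, for some $\epsilon_0>0$,

$$
\nabla^2f,\ \nabla^2c_1,\dots,\nabla^2c_q\ \text{ are Lipschitz on }\{x:\|x-x^*\|\le\epsilon_0\}. \tag{3}
$$

They enter the proof only through the following standard facts.

**Lemma 2.1** *Under (1)–(3) there are $K>0$ and $\sigma>0$ such that $F$ and $F'$ are $K$-Lipschitz on $\Omega_{\epsilon_0}$ and*

$$
\|F'(y^*)v\|\ge2\sigma\|v\|\qquad\text{for all }v\in\mathbb R^{n+q}. \tag{4}
$$

*Proof.* The entries of $F$ and $F'$ are sums of products of functions that are bounded and Lipschitz on the compact convex set $\Omega_{\epsilon_0}$. This gives $K$.

Suppose that $F'(y^*)$ annihilates $v=(\xi,\eta)$. Then $\nabla c(x^*)\xi=0$ and $\nabla^2_{xx}L(y^*)\xi=\nabla c(x^*)^T\eta$. Multiplying the second equation by $\xi^T$ gives $\xi^T\nabla^2_{xx}L(y^*)\xi=0$. So $\xi=0$ by (2), and then $\eta=0$ by (1). Hence $2\sigma:=\min_{\|v\|=1}\|F'(y^*)v\|$ is positive. □

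## 3 Augmented Lagrangian and multipliers method

This section serves only as motivation. Given $\lambda$ and a penalty parameter $k>0$, the multipliers method finds a minimizer $\tilde x$ of

$$
\mathcal L(x,\lambda,k)=L(x,\lambda)+\frac k2\sum_{i=1}^q c_i(x)^2
$$

and sets $\tilde\lambda=\lambda-kc(\tilde x)$. The pair $\tilde y=(\tilde x,\tilde\lambda)$ therefore satisfies

$$
\nabla_xL(\tilde x,\tilde\lambda)=0,\qquad c(\tilde x)+k^{-1}(\tilde\lambda-\lambda)=0. \tag{5}
$$

Linearizing (5) at $y=(x,\lambda)$ gives the primal-dual system

$$
\bigl(F'(y)+k^{-1}P\bigr)\Delta y=-F(y),\qquad P=\begin{pmatrix}0&0\\0&I_q\end{pmatrix},\quad \|P\|=1.
$$

## 4 Primal-Dual Augmented Lagrangian method

The merit function is

$$
\nu(y)=\|F(y)\|=\max\{\|\nabla_xL(x,\lambda)\|,\ \|c(x)\|\},
$$

and the penalty parameter at $y$ is $k=\nu(y)^{-1}$, with $k=+\infty$ if $\nu(y)=0$. The matrix of the primal-dual system is thus

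$$
M(y)=F'(y)+\nu(y)P .
$$

A PDAL step maps $(y,k)$ to $(\hat y,\hat k)$, where

$$
M(y)\Delta y=-F(y),\qquad \hat y=y+\Delta y,\qquad \hat k=\nu(\hat y)^{-1}. \tag{6}
$$

The method stops if $\Delta y=0$. In that case we regard the sequence of iterates as constant from then on.

**Theorem 4.1** *Assume (1)–(3). Let $\rho=3K/\sigma$, with $K$ and $\sigma$ from Lemma 2.1, and let $0<\delta<\min\{\epsilon_0,\rho^{-1}\}$.*

*(i) For every $y\in\Omega_\delta$ the matrix $M(y)$ is nonsingular, and the step (6) satisfies*

$$
\|\hat y-y^*\|\le\rho\,\|y-y^*\|^2, \tag{7}
$$

$$
\nu(\hat y)\le\rho\,\|y-y^*\|\,\nu(y). \tag{8}
$$

*Moreover, $y^*$ is the only zero of $\nu$ in $\Omega_\delta$.*

*(ii) Let $0<q_0<1$ and $0<\delta_0<\min\{\delta,\rho^{-1}q_0\}$. For every $y\in\Omega_{\delta_0}$ with $y\neq y^*$,*

$$
\hat y\in\Omega_{\delta_0},\qquad \|\hat y-y^*\|\le q_0\|y-y^*\|,\qquad \hat k\ge k/q_0>k .
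$$

*(iii) Let $0<\theta<1$ and $0<\gamma<\min\{\delta_0,\rho^{-1}\theta\}$. For every $y^0\in\Omega_\gamma$ the PDAL sequence $\{y^s\}$ is well defined, converges to $y^*$, and satisfies*

$$
\|y^s-y^*\|\le\rho^{-1}\theta^{2^s},\qquad s\ge0 .
$$

*Proof.* (i) Fix $y\in\Omega_\delta$ and put $r=\|y-y^*\|$ and $M=M(y)$. Then $\rho r<1$, and $\nu(y)=\|F(y)-F(y^*)\|\le Kr$. For every $u\in\Omega_r$,

$$
\|M-F'(u)\|\le\nu(y)+\|F'(y)-F'(u)\|\le Kr+2Kr=\sigma\rho r . \tag{9}
$$

Taking $u=y^*$ and using (4), we get $\|Mv\|\ge(2\sigma-\sigma\rho r)\|v\|\ge\sigma\|v\|$ for all $v$. In particular $M$ is nonsingular.

Let $R(u)=Mu-F(u)$. Its derivative is $M-F'(u)$, so by (9) and the mean value inequality $R$ is $\sigma\rho r$-Lipschitz on the convex set $\Omega_r$. The step (6) says that $R(y)=M\hat y$, and $F(y^*)=0$ says that $R(y^*)=My^*$. Therefore

$$
\sigma\|\hat y-y^*\|\le\|M(\hat y-y^*)\|=\|R(y)-R(y^*)\|\le\sigma\rho r^2 .
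$$

This is (7). It shows that $\hat y\in\Omega_r$, so the Lipschitz bound also applies to the pair $y,\hat y$:

$$
\nu(\hat y)=\|R(y)-R(\hat y)\|\le\sigma\rho r\|\Delta y\|\le\rho r\|M\Delta y\|=\rho r\,\nu(y).
$$

This is (8). Finally, if $\nu(y)=0$, then $\hat y=y$, and (7) with $\rho r<1$ forces $r=0$.

(ii) Here $\rho\|y-y^*\|<q_0$ and $\nu(y)>0$, so the three assertions follow from (7) and (8).

(iii) By (7) the iterates stay in $\Omega_\gamma$, and the numbers $t_s=\rho\|y^s-y^*\|$ satisfy $t_0<\theta$ and $t_{s+1}\le t_s^2$. Hence $t_s\le\theta^{2^s}$. □

The two remarks below match this statement with [11, Theorem 4.4]. They are not part of the proof.

**Remark 1** Parts (i)–(iii) give the corresponding parts of Polyak's theorem.

- His hypothesis that $k$ exceed a threshold $k_0$ is not needed.
- He places a further upper bound on $\delta_0$. Any such bound can be met, since (ii) holds for every smaller positive $\delta_0$.
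- If the starting point is numbered $y^1$ rather than $y^0$, apply (iii) with $\theta^2$ in place of $\theta$.

**Remark 2** At the start of [11, Section 4], the ball around $y^*$ is intersected with a set $\hat Y$ of outputs of exact multiplier steps. We allow the whole ball, so all of those starting points are covered.

The inclusion $\hat y\in\Omega_{\delta_0}$ must be understood for the whole ball, which is also what the argument in [11] establishes. Indeed, $\nabla_xL$ vanishes on $\hat Y$ by (5), and a PDAL step need not preserve this equation. Take $f=x_1^4+x_2^2$ and $c=x_1$. For small $t>0$ the point $y=(t,0,4t^3)$ is the output of the multiplier step with $\lambda=4t^3+kt$. The PDAL step from $y$ changes $x_1$ by $d=-t/(1+12t^3)$, and the first component of $\nabla_xL(\hat y)$ is $4d^2(3t+d)\ne0$.

## 5 Concluding remarks

The two-sided bound for the merit function, which is a preliminary lemma in [11], is now a by-product. In the notation of the proof, $r\le\|\Delta y\|+\|\hat y-y^*\|\le\sigma^{-1}\nu(y)+\rho\delta r$. Hence

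$$
\sigma(1-\rho\delta)\,\|y-y^*\|\le\nu(y)\le K\|y-y^*\|,\qquad y\in\Omega_\delta .
$$

The argument is local, and it uses the nonsingularity of $F'(y^*)$. It therefore does not recover the results of [4, 6, 8, 13] for dependent constraint gradients. As in [11], the quadratic rate refers to the pair $(x,\lambda)$. For the version of the method with the Euclidean norm, Wu, Wang and Hu [14] show that the primal error alone can increase infinitely often, even under (1)–(3).
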